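# The price of separate learning rates across time-scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** TD(Δ) writes a value function as a sum of components, one per discount factor, and lets each component have its own learning rate. For a fixed policy this freedom is harmless. We ask whether it remains harmless when the components evaluate the policy that is greedy for their sum, as in Q-learning. We show that the tabular algorithm converges on every finite MDP if and only if all the learning rates are equal. For any other rates there is an MDP on which, from zero initialization and with vanishing step sizes, it settles on a suboptimal action. We also determine the size of the failure. For two components with horizons $2\le H_0\le H/2$, the worst-case error is of order $H\min\{1,\sqrt{H_0}\,|\alpha_0/\alpha_1-1|\}$. For any number of components whose horizons at least double, our upper and lower bounds agree up to a factor $O(\sqrt{\log H})$.

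## 1. Introduction

Reinforcement learning over long horizons requires discount factors near one, and these make value functions slow to learn. Romoff et al. (2019) address this with TD(Δ). They fix discount factors $\gamma_0<\dots<\gamma_Z$ and learn the differences $W_z=V_{\gamma_z}-V_{\gamma_{z-1}}$, each from its own Bellman equation. With one common learning rate, the sum of the single-step components follows ordinary TD exactly. Any gain in this setting must therefore come from treating the components differently. The authors propose separate learning rates, and they expect the method to carry over to Q-learning.

We study the combination of these two suggestions, which looks safe. For a fixed policy the components converge at any rates. Every fixed point of the greedy algorithm sums to the optimal action-value function $Q^*$. Q-learning itself tolerates a different step size at every state-action pair.

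Nevertheless, any difference between the rates, however small, makes the algorithm fail on some MDP (Theorem 1). We bound the resulting error from above (Theorem 2) and from below (Theorem 3). For example, let the horizons $H_z=1/(1-\gamma_z)$ double up to $H$, and let the rates be $\alpha_z\propto H_z^{-s}$. The worst-case error is then
$$\Theta\big(H\min\{1,|s|\sqrt H\}\big).$$
An exponent as small as $H^{-1/2}$ already costs a constant fraction of the whole range of values.

The cause is a leak of information. A discounted value is proportional to the expected reward at a geometric stopping time, which no policy can anticipate. TD(Δ) divides this stopping time into hidden phases, one per component, with the short horizons coming last. A backup through phase $z$ takes learning time $1/\alpha_z$ on average, so unequal rates let elapsed learning time reveal the phase. A policy that varies during learning can then be credited for acting myopically just when the end is near. Our upper bound measures this information. Our lower bound shows that the greedy policy can produce the required variation on its own, forever.

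## 2. Related work

The closest work is Romoff et al. (2019). Their Theorem 1 gives the equivalence with TD at equal rates, and their analysis is for a fixed policy. Humayoo (2024a,b) proposes action-value versions with one learning rate per component. In SARSA(Δ) all components bootstrap from a common action, and we study the greedy, synchronous, single-step form of that update. His Q(Δ) algorithm maximizes each component separately and is not covered here. We know of no earlier convergence theorem, counterexample or error bound for unequal rates under a changing greedy policy.

Values can also be decomposed by reward type (Russell & Zimdars, 2003; Juozapaitis et al., 2019; MacGlashan et al., 2022). There too, a common action and a common step size make the sum follow the undecomposed algorithm. For Q-learning, convergence then follows from Watkins & Dayan (1992) and Tsitsiklis (1994).

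Rates that differ across *states* are known to break other tabular methods. Examples are Monte Carlo optimistic policy iteration (Bertsekas & Tsitsiklis, 1996; Chen, 2026) and differential TD (Antrobius & Zhang, 2026). Greedy policies can also oscillate under function approximation (Young & Sutton, 2020). In our setting all states are updated equally, the backups have one step, and the representation is exact.

Our proofs use several classical ideas: the ODE method (Borkar, 2008), phase-type distributions (Neuts, 1981), relay oscillators (Tsypkin, 1984), and interpolation by Blaschke products (Carleson, 1958). Thrun & Schwartz (1993) observed that maximization turns zero-mean errors into upward bias. Here those errors are a self-sustained oscillation that survives after the sampling noise has vanished.

## 3. Background and notation

Consider a finite MDP with transition kernel $P$ and rewards $r(s,a)\in[-1,1]$. Action sets may depend on the state. For a deterministic policy $\pi$, write
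$$(P^\pi x)(s,a)=\sum_{s'}P(s'\mid s,a)\,x(s',\pi(s')).$$

A *ladder* is a sequence $0<\gamma_0<\dots<\gamma_Z=\gamma<1$ with $Z\ge1$. Put $H_z=1/(1-\gamma_z)$, $H=H_Z$, and $\nu_z=H_z-H_{z-1}$ with $H_{-1}=0$. The ladder is *separated* if $H_0\ge2$ and $H_{z+1}\ge2H_z$ for all $z<Z$. We write $Q^*$ for the optimal action-value function at discount $\gamma$.

Let $e_0,\dots,e_Z$ be the standard basis of $\mathbb R^{Z+1}$. Let $\Gamma$ be the lower triangular matrix with $\Gamma_{zz}=\gamma_z$ and $\Gamma_{zu}=\gamma_z-\gamma_{z-1}$ for $u<z$. In this notation, the Bellman equations of Romoff et al. for the vector of delta functions of $\pi$ read $W=re_0+\Gamma P^\pi W$. Direct calculation gives
$$\sum_{u\le z}(\Gamma x)_u=\gamma_z\sum_{u\le z}x_u,\qquad \nu=e_0+\Gamma\nu. \tag{1}$$
In particular, $\mathbf 1^\top\Gamma=\gamma\mathbf 1^\top$.

## 4. Greedy TD(Δ)

### 4.1 The update

Fix rates $\alpha_z>0$ and let $A=\operatorname{diag}(\alpha_z)$. A deterministic schedule $(\epsilon_n)$ is *admissible* if $0<\alpha_z\epsilon_n\le1$, $\sum\epsilon_n=\infty$ and $\sum\epsilon_n^2<\infty$.

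Start from $\hat W_0=0$. At iteration $n$, let $\pi_n$ be greedy for $\hat Q_n=\mathbf 1^\top\hat W_n$, with ties broken by any rule based on the past. For every pair $(s,a)$, draw $s'\sim P(\cdot\mid s,a)$ and set
$$\hat W_{n+1}(s,a)=\hat W_n(s,a)+\epsilon_nA\big[r(s,a)e_0+\Gamma\hat W_n(s',\pi_n(s'))-\hat W_n(s,a)\big]. \tag{2}$$
By (1), $\hat Q_n$ follows synchronous Q-learning when the rates are equal.

### 4.2 Mean dynamics

Define the *learning time* $t_n=\sum_{i<n}\epsilon_i$, and set $\pi(t)=\pi_n$ on $[t_n,t_{n+1})$. Given this path of policies, let $W(t)$ solve
$$\dot W=A\big[re_0+\Gamma P^{\pi(t)}W-W\big],\qquad W(0)=0, \tag{3}$$
and put $Q=\mathbf 1^\top W$. By (1), component $z$ stays in $[-\nu_z,\nu_z]$ under both (2) and (3).

**Lemma 1.** *Let $\Delta_n=\sup_{t\in[t_n,t_{n+1}]}\|\hat Q_n-Q(t)\|_\infty$. Then $\Delta_n\to0$ almost surely, and $\mathbb E\sup_n\Delta_n^2\le C\sum_n\epsilon_n^2$. The constant depends only on the MDP, the ladder and the rates.* (Appendix A.1.)

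Call a solution of (3) *$\eta$-greedy* if, at all times and states, the action of $\pi(t)$ is within $\eta$ of maximizing $Q(t)$. The solution attached to the algorithm is $\eta$-greedy with $\eta=2\sup_n\Delta_n$.

## 5. Analysis

We first determine when (2) converges, and then how wrong it can be.

### 5.1 Equal rates are necessary

Call an MDP a *trap of size $\mathcal G$* if it has a state $s$ and an action $a$ with two properties.

1. The action is suboptimal: $Q^*(s,a)\le\max_{a'}Q^*(s,a')-\mathcal G$.
2. For every $\delta>0$, under every admissible schedule with $\sum\epsilon_n^2$ small enough, the following holds with probability at least $1-\delta$: for all large $n$, $a$ is the only greedy action at $s$.

On that event, $\liminf_n\|\hat Q_n-Q^*\|_\infty\ge\mathcal G/2$.

**Theorem 1.** *Fix any ladder. Greedy TD(Δ) satisfies $\hat Q_n\to Q^*$ almost surely, for every finite MDP and every admissible schedule, if and only if $\alpha_0=\dots=\alpha_Z$. For any other rates there is a trap of positive size.* (Appendix A.6.)

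The algorithm is therefore safe on all MDPs only when its sum is ordinary Q-learning.

### 5.2 The size of the error

**Theorem 2.** *For any ladder and rates, define*
$$\ell_z=\max\{\alpha_z/\alpha_Z,\ \alpha_Z/\alpha_z\}-1,\qquad D^2=\sum_z\nu_z\ell_z^2 .$$
*For every finite MDP and admissible schedule, almost surely*
$$\limsup_n\|\hat Q_n-Q^*\|_\infty\le4HD .$$
(Appendix A.2.)

The weight $\nu_z$ is the expected number of steps spent in phase $z$. For small $\ell_z$, each such step leaks information of order $\ell_z^2$. The next theorem shows that greedy action selection can exploit this leak.

For $z<Z$, put
$$\rho_z=\sqrt{H_z}\,\Big|\frac{\alpha_z}{\alpha_{z+1}}-1\Big| .$$

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following hold for every separated ladder and all rates.*

*(a) For every finite MDP and admissible schedule, almost surely*
$$\limsup_n\|\hat Q_n-Q^*\|_\infty\le CH\min\{1,\|\rho\|_2\}.$$

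*(b) There is a trap of size $cH\min\{1,\|\rho\|_\infty\}$.* (Appendix A.6.)

By (a), no trap is larger than $2CH\min\{1,\|\rho\|_2\}$. The theorem thus controls both the value error and the suboptimality of the chosen action.

The two norms coincide for two components, and whenever the rate changes only once along the ladder. They are within a factor $\sqrt2$ for $H_z=2^{z+1}$ and $\alpha_z\propto H_z^{-s}$, which gives the formula in the introduction. In general they differ by at most $\sqrt Z\le\sqrt{\log_2H}$.

## 6. Examples

### 6.1 One decision state

With constant step sizes, oscillation can be checked by hand. Take $(\gamma_0,\gamma_1)=(\frac12,\frac34)$ and step sizes $(1,\frac12)$, and multiply the reward range by four for convenience. Action $a$ pays $1$ and returns to the same state. Action $b$ pays $4$ and terminates. Both are worth $4$.

With $\hat W(b)=(4,0)$, the update alternates between
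$$\hat W(a)=\big(3,\tfrac{11}9\big)\qquad\text{and}\qquad \hat W(a)=\big(\tfrac52,\tfrac{13}9\big).$$
The sums are $38/9>4$ and $71/18<4$. After each change of policy, the fast component moves before the slow one can compensate.

A trap needs more. Its oscillation must start from zero, survive vanishing step sizes, and produce a real loss.

### 6.2 Three ingredients

Fix $k$ with $\alpha_k\ne\alpha_{k+1}$ and put $w=e_k-e_{k+1}$. The first ingredient is a reward sequence that has value at only one discount factor of the ladder.

**Lemma 2.** *There are numbers $1=S_0\ge\dots\ge S_J>0$, $d_j\in[-S_j,S_j]$ and $b>0$ such that*
$$\sum_jd_j\gamma_z^j=b\,\mathbb 1\{z=k\}\qquad(0\le z\le Z).$$
*For a separated ladder one can also have $\sum_jS_j\le3H_k$ and $b\ge cH_k$, with an absolute constant $c>0$.* (Appendix A.3.)

For a vector signal $x(t)$, let $y=\mathcal Lx$ solve $\dot y=A(\Gamma x-y)$ with $y(0)=0$. This is how (3) passes values one step backward through the MDP. For $j\ge1$, define the kernel $g_j\in L^1[0,\infty)$ by
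$$\mathbf 1^\top\mathcal L^j(uw)=g_j*u\qquad\text{for bounded scalar signals }u.$$
Let $\hat g_j$ be its Laplace transform.

The signal $uw$ has zero sum. The second ingredient says that it nevertheless appears in the sum some steps upstream.

**Lemma 3.** *There are $\omega>0$ and an integer $m\ge1$ such that*
$$|\hat g_m(i\omega)|\ge\frac{\gamma_k^2}{35}\Big(1+\frac m{H_k}\Big)\min\{1,\rho_k\}.$$

The third ingredient combines paths of different lengths into a resonator.

**Lemma 4.** *Given $\omega>0$, there are $C,c>0$ such that, for all small $\beta>0$, the closed complex span of the $g_j$ in $L^1$ contains a function $f$ with*
$$\int_0^\infty f=0,\qquad \big|f(t)-\beta e^{(i\omega-\beta)t}\big|\le C\beta e^{-ct}.$$

Both lemmas are proved in Appendix A.4.

### 6.3 The trap

Fix the objects given by Lemmas 2 and 3. Choose a small $\beta$ and take $f$ from Lemma 4. Choose finitely many nonzero $\lambda_j\in\mathbb C$ with $\|f-\sum_j\lambda_jg_j\|_1\le\beta^2$. Put
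$$\Lambda=\sum_j|\lambda_j|,\qquad \vartheta=\frac{\beta}{1+\Lambda},\qquad M=\frac{2|\beta-i\omega|}{\beta}.$$
Let $\Phi$ consist of $\lceil1/\beta\rceil$ equally spaced angles. Two rewards, $\varsigma$ and $\bar r$, are fixed in Appendix A.5. Unspecified rewards are zero, and the terminal state is absorbing.

A *stream with multiplier $x\in[-1,1]$* is a chain of one-action states $0,\dots,J$. State $j$ pays $xd_j/S_j$. It continues with probability $S_{j+1}/S_j$, where $S_{J+1}=0$, and otherwise exits. The number $N_d$ of states visited has mean $\sum_jS_j$. Since $k<Z$, every stream has expected $\gamma$-discounted reward zero.

To *reach a state in $j$ steps* means to pass through $j-1$ one-action states on the way to it.

There are four *dial* states $y_\psi$, for $\psi\in\{0,\frac\pi2,\pi,\frac{3\pi}2\}$, and one *trigger* state $y_*$. For a unit complex number $\varpi$, define two distributions on states.

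- $\mathcal D(\varpi)$ selects $y_\psi$ with probability $\frac14(1+\operatorname{Re}(\varpi e^{i\psi}))$.
- $\mathcal D_*(\varpi)$ selects $y_*$ with probability $\frac12(1+\operatorname{Re}\varpi)$, and the terminal state otherwise.

Only seven states offer a choice.

**Dials.** At $y_\psi$ the actions are $\phi\in\Phi$. With probability $1-\vartheta$, action $\phi$ enters a stream with multiplier $\cos(\phi-\psi)$ that exits to the hub. Otherwise it draws $j$ with probability $|\lambda_j|/\Lambda$ and reaches, in $j$ steps, a state drawn from
$$\frac{\mathcal D(\varpi)+M\mathcal D_*(\varpi)}{1+M},\qquad \varpi=e^{-i\phi}\lambda_j/|\lambda_j| .$$

**Trigger.** The actions are $\sigma=\pm1$. Action $\sigma$ pays $\sigma\varsigma$ and enters a stream with multiplier $\sigma$ that exits to the terminal state.

**Hub.** At $s_{\rm hub}$ the actions are $\phi\in\Phi$. Action $\phi$ reaches, in $m$ steps, a state drawn from $\mathcal D(e^{-i\phi})$.

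**Entrance.** At $s_{\rm in}$, action *enter* moves to the hub. Action *stay* pays $\bar r$ and moves to an absorbing state that pays $\bar r$.

The trigger changes its greedy action once, late in learning, and this starts the resonator. The resonator then keeps the greedy actions of the dials rotating. The rotation makes the action values at the hub oscillate, and the hub always selects one near its peak. The excess accumulates on every return to the hub. As a result *enter* appears valuable, although its true value is at most $|\varsigma|$.

## 7. Discussion

Separate learning rates do not change the fixed points of TD(Δ), but they can keep greedy learning a large distance from them.

**Safe variants:** Theorem 2 guarantees a small error when the rates are close. Arbitrary rates become safe if each partial sum $\hat Q_z=\sum_{u\le z}\hat W_u$ uses its own maximizer. Component $0$ then runs Q-learning, and component $z\ge1$ has target
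$$\gamma_z\max_a\hat Q_z(s',a)-\gamma_{z-1}\max_a\hat Q_{z-1}(s',a).$$
Once the lower components converge, this is a $\gamma_z$-contraction in $\hat W_z$ with a vanishing perturbation. The usual convergence proof therefore applies by induction (Bertsekas & Tsitsiklis, 1996, Chapter 4). The components then no longer describe a single policy.

**Limitations:** Our results are worst-case statements about synchronous, tabular, single-step learning. We do not bound the number of states in the trap, and we make no claim about typical MDPs or the PPO experiments of Romoff et al.

**Other extensions:** We leave open which norm of $\rho$ gives the exact order for irregular rates. We also leave open the analogous question for unequal backup lengths or trace parameters.

## Appendix A. Proofs

### A.1 Tracking the mean dynamics: Lemma 1

The vector $\mathbf v=(I-\Gamma)^{-1}\mathbf 1$ is positive and satisfies $\Gamma\mathbf v=\mathbf v-\mathbf 1$. Use the norm $\|x\|=\max_{s,a,z}|x_z(s,a)|/\mathbf v_z$. For $J_n=A(\Gamma P^{\pi_n}-I)$ we then have $\|I+\epsilon_nJ_n\|\le1-c\epsilon_n$, where $c=\min_z\alpha_z/\mathbf v_z$.

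Since both processes are bounded, $E_n=\hat W_n-W(t_n)$ satisfies
$$E_{n+1}=(I+\epsilon_nJ_n)E_n+\epsilon_nM_n+O(\epsilon_n^2),$$
with bounded martingale differences $M_n$. The tails $R_n=\sum_{i\ge n}\epsilon_iM_i$ tend to zero almost surely. Doob's inequality gives $\mathbb E\sup_n\|R_n\|^2\le C\sum_n\epsilon_n^2$.

For $F_n=E_n+R_n$ we have $F_0=R_0$ and
$$\|F_{n+1}\|\le(1-c\epsilon_n)\|F_n\|+C\epsilon_n(\|R_n\|+\epsilon_n).$$
Hence $F_n\to0$ and $\sup_n\|F_n\|\le C'\sup_n(\|R_n\|+\epsilon_n)$. Finally, $W$ moves by $O(\epsilon_n)$ on $[t_n,t_{n+1}]$. ∎

### A.2 Bounding the leak: Theorem 2

By Lemma 1, it suffices to treat a solution of (3) whose policy is greedy up to an error tending to zero. Fix its policy path.

**Overestimation.** Define a Markov chain of phases. From phase $z$ it moves to $u$ with probability $\Gamma_{zu}\nu_u/\nu_z$, and from phase $0$ it stops with probability $1/\nu_0$. These probabilities sum to one by (1). Draw $z_0$ with probabilities $\nu_z/H$, and let $z_0,\dots,z_N$ be the phases visited. Since $\mathbf 1^\top\Gamma=\gamma\mathbf 1^\top$,
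$$\Pr(N\ge j,\ z_j=z)=\gamma^j\nu_z/H .$$
So the expected number of visits to phase $z$ is $\nu_z$.

Given the phases, draw independent waiting times $\tau_j\sim\mathrm{Exp}(\alpha_{z_j})$. Run the MDP from $(s_0,a_0)=(s,a)$, choosing $a_{j+1}$ with the policy $\pi(t-\tau_0-\dots-\tau_j)$. Policies at negative times can be arbitrary. Variation of constants in (3) gives
$$W_z(t)=\int_0^t\alpha_ze^{-\alpha_z\tau}\Big[r\,\mathbb 1\{z=0\}+\sum_u\Gamma_{zu}P^{\pi(t-\tau)}W_u(t-\tau)\Big]d\tau .$$
Dividing by $\nu_z$, iterating, and averaging over $z_0$ yields
$$Q(t)(s,a)=H\,\mathbb E\big[r(s_N,a_N)\,\mathbb 1\{\tau_0+\dots+\tau_N\le t\}\big]. \tag{4}$$

Let $Q^{\rm eq}$ be the sum obtained from (3) with the same policy path and all rates equal to $\alpha_Z$. In (4), only the law of the waiting times changes. The Hellinger affinity of $\mathrm{Exp}(\alpha_z)$ and $\mathrm{Exp}(\alpha_Z)$ is
$$1/\cosh\big(\tfrac12\log(\alpha_z/\alpha_Z)\big)\ge e^{-\ell_z^2/8}.$$
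By Jensen's inequality, the affinity of the two laws of $(z_j,\tau_j)_{j\le N}$ is at least
$$\mathbb E\exp\Big(-\tfrac18\sum_{j\le N}\ell_{z_j}^2\Big)\ge e^{-D^2/8}.$$
Their total variation distance is therefore at most $(1-e^{-D^2/4})^{1/2}\le D/2$. Thus $\|Q(t)-Q^{\rm eq}(t)\|_\infty\le HD$.

Moreover, $\dot Q^{\rm eq}=\alpha_Z(r+\gamma P^{\pi(t)}Q^{\rm eq}-Q^{\rm eq})$ and $Q^*\ge r+\gamma P^{\pi(t)}Q^*$. Comparison gives $Q^{\rm eq}-Q^*\le He^{-\alpha_Zt/H}$. Hence $Q-Q^*\le HD+o(1)$.

**Underestimation.** Rescale time so that $\alpha_Z=1$, and put $E=\sum_z(1-1/\alpha_z)W_z$. By Cauchy–Schwarz,
$$\|E\|_\infty\le\sum_z\nu_z\ell_z\le\sqrt H D .$$
Equation (3) gives $\dot Q-\dot E=r+\gamma P^{\pi(t)}Q-Q$. Let $\pi^*$ be optimal. By approximate greediness,
$$\tfrac d{dt}(Q-Q^*)\ge(\gamma P^{\pi^*}-I)(Q-Q^*)+\dot E-o(1).$$
The corresponding semigroup is nonnegative:
$$U(t)=\sum_{j\ge0}p_j(t)(\gamma P^{\pi^*})^j,\qquad p_j(t)=e^{-t}t^j/j! .$$
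Variation of constants and integration by parts give
$$Q(t)-Q^*\ge E(t)+\int_0^t\dot U(t-s)E(s)\,ds-o(1).$$

We have $\int|\dot p_0|=1$. For $j\ge1$, unimodality and Stirling's bound give $\int|\dot p_j|=2p_j(j)\le\sqrt{2/(\pi j)}$. Since $\gamma\le e^{-1/H}$,
$$\int_0^\infty\|\dot U\|_\infty\le1+\sqrt{2/\pi}\int_0^\infty e^{-x/H}x^{-1/2}dx=1+\sqrt{2H}.$$
Therefore $Q^*-Q\le(2+\sqrt{2H})\sqrt H D+o(1)\le4HD+o(1)$. ∎

### A.3 Isolating one time-scale: Lemma 2

For an arbitrary ladder, take $S_j=1$ and let $\sum_jd_jx^j$ be a suitable multiple of $\prod_{z\ne k}(x-\gamma_z)$.

Now let the ladder be separated and put $h=1/H_k$. All constants in this proof are absolute. Define
$$\Psi(x)=\frac{h(1-x)^2}{(1-\gamma_kx)^4}\,B(x),\qquad B=\prod_{z\ne k}B_z,\qquad B_z(x)=\frac{x-\gamma_z}{1-\gamma_zx}.$$
This function is analytic near the closed unit disc and vanishes at $\gamma_z$ for $z\ne k$. Separation gives
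$$|B_z(\gamma_k)|\ge\frac{|H_z^{-1}-H_k^{-1}|}{H_z^{-1}+H_k^{-1}}\ge\frac{1-2^{-|z-k|}}{1+2^{-|z-k|}}.$$
The product of these bounds is bounded below, and the first factor of $\Psi(\gamma_k)$ is at least $H_k/16$. So $|\Psi(\gamma_k)|\ge cH_k$.

On the unit circle put $y=|1-x|$. Then $|B_z|=1$ and $|1-\gamma_zx|\ge(H_z^{-1}+y)/2$. Consequently
$$\sum_z|B_z'|\le8\sum_z\min\{H_z,\ H_z^{-1}y^{-2}\}\le32/y,\qquad |B_z''|\le4|B_z'|/y .$$
Hence $|B'|\le C/y$ and $|B''|\le C/y^2$. The product rule gives
$$|\Psi|\le\frac{Ch}{(h+y)^2},\qquad|\Psi''|\le\frac{Ch}{(h+y)^4}.$$
Integrating around the circle, the Taylor coefficients satisfy $|\Psi_j|\le C$ and $j(j-1)|\Psi_j|\le CH_k^2$. Put $S_0=1$ and $S_j=\min\{1,H_k^2/j^2\}$. Then $|\Psi_j|\le C'S_j$ and $\sum_jS_j\le1+2H_k\le3H_k$.

Truncate the series at degree $J$. Restore its values at $\gamma_0,\dots,\gamma_Z$ by adding a polynomial of degree at most $Z$. The coefficients of that polynomial tend to zero as $J\to\infty$. For large $J$, division by $2C'$ or $-2C'$ gives the required $d_j$. ∎

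### A.4 The transfer function: Lemmas 3 and 4

The transfer matrix of $\mathcal L$ is $K(p)\Gamma$, where $K=\operatorname{diag}(\kappa_z)$ and $\kappa_z=\alpha_z/(p+\alpha_z)$. The kernel of $\mathcal L^j$ is nonnegative with integral $\Gamma^j$, so $\|g_j\|_1\le2\gamma^j$. For $\zeta\in\mathbb C$, define
$$g^\zeta(t)=\zeta\,\mathbf 1^\top e^{-tA(I-\zeta\Gamma)}A\Gamma w,\qquad \mu_z=\alpha_z(1-\zeta\gamma_z).$$
The $\mu_z$ are the eigenvalues of $A(I-\zeta\Gamma)$. Since $\mathbf 1^\top w=0$, we have $\hat g^\zeta=\mathbf 1^\top(I-\zeta K\Gamma)^{-1}w$. In particular, $g^\zeta=\sum_{j\ge1}\zeta^jg_j$ for $|\zeta|\le1$.

Let $\Sigma_z$ be the sum of the coordinates $0,\dots,z$ of $(I-\zeta K\Gamma)^{-1}w$, with $\Sigma_{-1}=0$. By (1),
$$(1-\zeta\kappa_z\gamma_z)\Sigma_z=(1-\zeta\kappa_z\gamma_{z-1})\Sigma_{z-1}+w_z .$$
Solving this recursion gives the rational identity
$$\hat g^\zeta(p)=\frac{\zeta\gamma_k(\alpha_k-\alpha_{k+1})\,p}{(p+\mu_k)(p+\mu_{k+1})}\prod_{z=k+2}^Z\frac{p+\alpha_z(1-\zeta\gamma_{z-1})}{p+\mu_z}. \tag{5}$$

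**Proof of Lemma 3.** Put $h=1/H_k$ and take
$$\omega=\alpha_k\sqrt h,\qquad p=i\omega,\qquad \zeta=\gamma_k\frac{1+i\sqrt h}{\sqrt{1+h}}.$$
Factor $z$ of the product in (5) equals $(1-y\gamma_{z-1})/(1-y\gamma_z)$, where $y=\zeta\kappa_z$ has modulus at most one. Its reciprocal is a real Möbius map of $y$. It sends the unit disc to the disc with diameter
$$\Big[\frac{1-\gamma_z}{1-\gamma_{z-1}},\ \frac{1+\gamma_z}{1+\gamma_{z-1}}\Big].$$
By telescoping, the product has modulus at least $(1+\gamma_{k+1})/(1+\gamma)\ge\frac12$, whatever the other rates are.

For the leading factor we use
$$0<\sqrt{1+h}-\gamma_k\gamma_{k+1}\le\sqrt{1+h}-\gamma_k^2\le\tfrac52h,\qquad \Big|\frac\omega{\alpha_k}-\frac\omega{\alpha_{k+1}}\Big|=h\rho_k .$$
These give $|p+\mu_k|\le\frac52\alpha_kh$ and $|p+\mu_{k+1}|\le\alpha_{k+1}h(\rho_k+\frac52)$. Therefore
$$\sum_{j\ge1}\gamma_k^j|\hat g_j(i\omega)|\ge|\hat g^\zeta(i\omega)|\ge\frac{\gamma_k^2H_k\rho_k}{5(\rho_k+5/2)}\ge\frac{2\gamma_k^2}{35}H_k\min\{1,\rho_k\}.$$
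Since $\sum_{j\ge1}\gamma_k^j(1+j/H_k)\le2H_k$, some $j=m$ satisfies the claim. ∎

**Proof of Lemma 4.** On the half-plane $\operatorname{Re}\zeta<1/\gamma$, every $\mu_z$ has positive real part. So $\zeta\mapsto g^\zeta$ is analytic there, with values in $L^1$. A bounded linear functional that annihilates all $g_j$ annihilates $g^\zeta$ on the unit disc, and hence on the whole half-plane. By Hahn–Banach, all these $g^\zeta$ lie in the closed span of the $g_j$.

Choose $\zeta$ so that $\mu_Z=\beta-i\omega$. It lies in the half-plane for $\beta>0$. At $\beta=0$ the other eigenvalues have real parts $\alpha_z(1-\gamma_z/\gamma)>0$. Thus $\mu_Z$ is a simple eigenvalue, and uniformly for small $\beta\ge0$,
$$g^\zeta(t)=R_\beta e^{(i\omega-\beta)t}+O(e^{-ct}).$$
Here $R_\beta$ is the residue of (5) at $p=i\omega-\beta$, and it is continuous in $\beta$.

At $\beta=0$ we have $\zeta\ne0$ and $p=i\omega\ne0$. Each numerator in the product has real part $\alpha_z(1-\gamma_{z-1}/\gamma)>0$. Hence $R_0\ne0$. Take $f=\beta g^\zeta/R_\beta$. Its integral is zero because (5) vanishes at $p=0$. ∎

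### A.5 Behavior of the trap

Put $b'=\gamma_kb$ and $G=\hat g_m(i\omega)$, and define
$$v=\frac{b'|G|}{2\,(1-\mathbb E\gamma^{m+1+N_d})}\ \ge\ \frac{H\,b'|G|}{2\,(m+1+\mathbb EN_d)}>0. \tag{6}$$
We prove that, for suitable parameters, every $\eta$-greedy solution of (3) eventually assigns the hub the value $v+O(\beta)$.

Constants in $O(\cdot)$ depend only on the ladder, the rates, the stream, $\omega$ and $m$. We first choose $\beta$ small, which fixes $\lambda_j,\Lambda,\vartheta,M$ and $\Phi$. We then choose a large time $T$, which fixes $\varsigma$. Last, we choose $\eta$ small. No choice depends on the policy path.

Write $V(s)$ for the vector signal $W(s,\pi(t)(s))$. Equation (3) says that
$$W(s,a)=r(s,a)(1-e^{-\alpha_0t})e_0+\mathcal L\sum_{s'}P(s'\mid s,a)V(s'). \tag{7}$$
The map $\mathcal L$ contracts both $\sum_z\sup_t|x_z(t)|$ and $\sum_z\limsup_t|x_z(t)|$ by the factor $\gamma$. For constant $x$, $\mathcal Lx$ tends to $\Gamma x$.

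**Step 1: the trigger switches once.** The rewards of a stream with multiplier $x$ contribute $xX(t)$ to the action that enters it, where
$$X=\sum_jd_j\,\mathcal L^{j+1}\big[(1-e^{-\alpha_0t})e_0\big].$$
By (1) and Lemma 2, $X(t)\to b'w$. So $q=\mathbf 1^\top X$ tends to zero.

The function $q$ is an exponential polynomial with real exponents. It is not identically zero: if $d_j$ is the first nonzero coefficient, then $q$ vanishes to order exactly $j+2$ at $t=0$. A nonzero exponential polynomial of this kind has finitely many real zeros. Applying this to the numerator of the derivative, we see that $\tilde q=q/(1-e^{-\alpha_0t})$ is strictly monotone on some $[T_0,\infty)$ with $T_0>0$.

Set $\varsigma=-\tilde q(T)$, which tends to zero as $T\to\infty$. Then
$$Q(t)(y_*,\sigma)=\sigma\,(1-e^{-\alpha_0t})\big(\tilde q(t)-\tilde q(T)\big).$$
For small $\eta$, there is therefore a sign $\sigma_0$ such that the chosen action satisfies
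$$\sigma(t)=-\sigma_0\ \text{ on }[T_0,T-\beta],\qquad \sigma(t)=\sigma_0\ \text{ on }[T+\beta,\infty). \tag{8}$$

**Step 2: the signal seen by the dials.** Let $\phi_\psi(t)$ be the action at dial $y_\psi$, and put $x_\psi=\cos(\phi_\psi-\psi)$. Define
$$u=\tfrac12\sum_\psi e^{i\psi}x_\psi,\quad \bar x=\tfrac14\sum_\psi x_\psi,\quad \tilde V=\tfrac12\sum_\psi e^{i\psi}V(y_\psi),\quad \bar V=\tfrac14\sum_\psi V(y_\psi).$$
Note that $|u|\le\sqrt2$. The mean of $V$ under $\mathcal D(\varpi)$ is $\bar V+\frac12\operatorname{Re}(\varpi\tilde V)$.

The return to the hub contributes equally to all four dials, so it cancels in $\tilde V$. Using (7) and $|W_z|\le\nu_z$, we get
$$\begin{aligned}\tilde V&=uX+O(\vartheta),\qquad V(y_*)=\sigma X+O(|\varsigma|),\\ \bar V&=\bar xX+\mathbb E\,\mathcal L^{N_d+1}V(s_{\rm hub})+O(\vartheta).\end{aligned} \tag{9}$$

Up to a term that does not depend on $\phi$, the value $Q(y_\psi,\phi)$ is exactly
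$$(1-\vartheta)\cos(\phi-\psi)\,q+\frac{\vartheta b'}{2\Lambda(1+M)}\operatorname{Re}(e^{-i\phi}\xi), \tag{10}$$
where
$$\xi=\frac1{b'}\sum_j\lambda_j\mathbf 1^\top\mathcal L^j\big(\tilde V+MV(y_*)\big).$$

Substitute (9) into $\xi$. The $O(\vartheta)$ terms contribute $O(\Lambda\vartheta)=O(\beta)$. The effect of $X-b'w$ is dominated by a fixed multiple of $\sum_j|\lambda_j|\mathbf 1^\top\mathcal L^j|X-b'w|$, which tends to zero. For large $T$, this effect and that of $\varsigma$ are at most $\beta$ on $[T,\infty)$. Replacing $\sum_j\lambda_jg_j$ by $f$ costs at most $\beta^2(\sqrt2+M)=O(\beta)$. Thus
$$\xi=f*u+M\,f*\sigma+O(\beta)\qquad(t\ge T).$$

To evaluate $Mf*\sigma$, replace $\sigma$ by the step on the whole real line that jumps from $-\sigma_0$ to $\sigma_0$ at time $T$. By (8), errors arise in only two places. The window $[T-\beta,T+\beta]$ contributes $O(M\beta^2)=O(\beta)$. Times before $T_0$ contribute at most $2M\int_{T-T_0}^\infty|f|$, which is at most $\beta$ for large $T$. Since $\int f=0$, Lemma 4 gives
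$$M(f*\sigma)(t)=-2\sigma_0M\int_{t-T}^\infty f+O(\beta)=\chi_0e^{(i\omega-\beta)(t-T)}+O(e^{-c(t-T)})+O(\beta),$$
where $|\chi_0|=4$ by the choice of $M$.

Define
$$\chi(t)=\chi_0e^{(i\omega-\beta)(t-T)}+\beta\int_0^te^{(i\omega-\beta)(t-s)}u(s)\,ds,\qquad T_1=T+\beta^{-1/2}.$$
For $t\ge T_1$ we have shown that
$$\xi=\chi+O(\beta),\qquad \dot\chi=(i\omega-\beta)\chi+\beta u. \tag{11}$$
Also $|\chi(T_1)|\ge4e^{-\sqrt\beta}-\sqrt2>1$.

**Step 3: the dials rotate forever.** Choose $T$ large and $\eta$ small enough that, by (10), every dial maximizes $\operatorname{Re}(e^{-i\phi}\xi)$ to within $\beta^2$ on $[T,\infty)$.

Suppose that $t\ge T_1$ and $|\chi(t)|\ge\frac12$, and write $\chi=|\chi|e^{i\theta}$. Then $|\xi|\ge\frac13$. Some angle in $\Phi$ is within $\pi\beta$ of $\arg\xi$, so
$$\cos(\phi_\psi-\arg\xi)\ge\cos(\pi\beta)-3\beta^2.$$
Hence $\phi_\psi=\theta+O(\beta)$ modulo $2\pi$ at all four dials. This gives
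$$u=e^{i\theta}+O(\beta),\qquad \bar x=O(\beta). \tag{12}$$
By (11), for almost every such $t$,
$$\tfrac d{dt}|\chi|=\beta\big(1-|\chi|+O(\beta)\big),\qquad \dot\theta=\omega+O(\beta^2). \tag{13}$$
The first derivative is positive when $\frac12\le|\chi|\le\frac34$. So $|\chi|$ never falls to $\frac12$, and (12) and (13) hold throughout $[T_1,\infty)$.

**Step 4: the hub overestimates.** By (7),
$$W(s_{\rm hub},\phi)=\mathcal L^m\bar V+\tfrac12\operatorname{Re}\big(e^{-i\phi}\mathcal L^m\tilde V\big).$$
For $t-s\ge T_1$, equations (12) and (13) give $u(t-s)=e^{i\theta(t)-i\omega s}+O(\beta+\beta^2s)$. The kernel of $\mathcal L^m$ decays exponentially. So, for all large $t$,
$$\mathcal L^m\tilde V=b'e^{i\theta}Y+O(\beta),\qquad Y=(K(i\omega)\Gamma)^mw,\qquad \mathbf 1^\top Y=G\ne0 .$$
Take $\eta\le\beta^2$. As in Step 3, the hub chooses $\phi=\theta+\arg G+O(\beta)$. With (9) and (12), this gives, for all large $t$,
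$$V(s_{\rm hub})=\mathbb E\,\mathcal L^{m+1+N_d}V(s_{\rm hub})+Y_0+O(\beta),\qquad Y_0=\tfrac{b'}2\operatorname{Re}\big(e^{-i\arg G}Y\big).$$
The vector $Y_0$ is constant and $\mathbf 1^\top Y_0=b'|G|/2$.

Let $V^\infty$ solve $V^\infty=\mathbb E\,\Gamma^{m+1+N_d}V^\infty+Y_0$. Then $\mathbf 1^\top V^\infty=v$ by (1). The contraction property of $\mathcal L$ gives
$$\sum_z\limsup_t\big|V_z(s_{\rm hub})-V_z^\infty\big|=O(\beta).$$

**Step 5: the wrong action wins.** The entrance cannot be reached from the rest of the MDP, so Steps 1–4 do not depend on $\bar r$. They also show that $v\le H+O(\beta)$. We may therefore set $\bar r=\gamma v/(2H)\le1$. Then
$$Q(t)(s_{\rm in},\text{stay})\to\tfrac12\gamma v,\qquad \liminf_tQ(t)(s_{\rm in},\text{enter})\ge\gamma v-O(\beta)\ge\tfrac34\gamma v .$$

By Lemma 1, the solution attached to the algorithm is $\eta$-greedy with probability at least $1-4C\eta^{-2}\sum_n\epsilon_n^2$, and $\Delta_n\to0$ almost surely. On that event, *enter* is eventually the only greedy action at the entrance.

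Every stream has true value zero, and a trajectory visits the trigger at most once. So $Q^*(s_{\rm in},\text{enter})\le|\varsigma|$, whereas $Q^*(s_{\rm in},\text{stay})=\gamma v/2$. For large $T$, the MDP is a trap of size $\gamma v/3$. ∎

### A.6 Theorems 1 and 3

**Theorem 1.** If the rates are equal, then $D=0$ and Theorem 2 gives convergence. Otherwise $\alpha_k\ne\alpha_{k+1}$ for some $k$, and A.5 gives a trap of size $\gamma v/3>0$. ∎

**Theorem 3(b).** The claim is trivial if $\rho=0$. Otherwise choose $k$ to maximize $\rho_k$. On a separated ladder $\gamma_k\ge\frac12$, so Lemmas 2 and 3 give
$$b'\ge\tfrac12cH_k,\qquad |G|\ge\tfrac1{140}\Big(1+\frac m{H_k}\Big)\min\{1,\rho_k\},\qquad m+1+\mathbb EN_d\le4(m+H_k).$$
By (6), $\gamma v/3\ge c'H\min\{1,\rho_k\}$ with an absolute constant $c'>0$.

**Theorem 3(a).** The error never exceeds $2H$, so assume $\|\rho\|_2\le1$. Then $|\alpha_z/\alpha_{z+1}-1|\le2^{-1/2}$. It follows that
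$$|\log(\alpha_z/\alpha_Z)|\le2\sum_{u=z}^{Z-1}\rho_uH_u^{-1/2}\le2,$$
where the last step uses Cauchy–Schwarz and $\sum_u1/H_u\le1$. Since $e^x-1\le3.5x$ on $[0,2]$,
$$\sqrt{\nu_z}\,\ell_z\le7\sum_{u=z}^{Z-1}2^{-(u-z)/2}\rho_u .$$
Young's convolution inequality gives $D\le24\|\rho\|_2$, and Theorem 2 completes the proof. ∎
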